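# Gaussian Width and the M-Fat-Shattering Dimension of Multi-Class Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guermeur bounded the uniform M-fat-shattering dimension of a $Q$-category SVM in terms of the dimensions of its bi-class restrictions, and left a precise bound open. We study how far his bound can be improved when the feature vectors fill the unit ball of an infinite-dimensional Hilbert space. Under the constraint $\max_{k<l}\|w_k-w_l\|\le1$, the dimension at scale $\epsilon$ is asymptotic to $Q\log_2Q/(32\epsilon^2)$ as $Q\to\infty$ and $\epsilon^2\ln Q\to0$. For a general quadratic penalty, we study the coefficient of $\epsilon^{-2}$ as $\epsilon\to0$. Up to constants, it lies between $\omega^2/(\ln\ln Q)^2$ and $\omega^2$, where $\omega$ is a Gaussian width attached to the penalty. Our main construction gives every such machine a companion, with the same bi-class coefficients up to a factor of two, whose coefficient is at least of order $\omega^2/(\log^*Q)^2$. Thus no monotone bound in terms of the bi-class coefficients beats $\omega^2$ by a factor of order more than $(\log^*Q)^2$. An example shows that a factor $\log^*Q$ can be gained.

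**Key-words:** Multi-class support vector machines, M-fat-shattering dimension, lower bounds, Gaussian width, error-correcting codes

## 1 Introduction

The fat-shattering dimension of a bi-class linear machine is the squared ratio of radius to margin [2]. To extend the theory to multi-class SVMs (M-SVMs), Guermeur [10] introduced the M-fat-shattering dimension. He bounded its uniform version by the sum of the $\binom Q2$ bi-class dimensions times a logarithm, used this bound to justify the penalties of the existing machines, and noted that a precise bound was missing. Later work has improved the order of such upper bounds for the standard penalties [1, 15]. To the best of our knowledge, it has determined neither the leading constant nor how the dimension depends on a general quadratic penalty. These two questions are the subject of this paper.

Section 2 sets the framework. Section 3 bounds the dimension by a squared Gaussian width, and shows that the constant is asymptotically exact for the standard machines. Section 4 proves lower bounds for arbitrary quadratic penalties in the limit of small scales. It contains the main result, Theorem 4: up to a factor of order $(\log^*Q)^2$, the squared width is the best bound that can be deduced from upper bounds on the bi-class dimensions. Section 5 shows that an iterated logarithm must appear in this statement. Section 6 discusses related work and the origin of the ideas used.

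## 2 M-SVMs with a Quadratic Penalty

There are $Q\ge3$ categories. We identify a pattern with its feature vector, and take $\mathcal X$ to be the unit ball of an infinite-dimensional Hilbert space $E$. Other radii, for the data or the weights, only rescale $\epsilon$. The letter $K$ denotes positive universal constants, which may change from line to line. The number of applications of $\log_2$ needed to bring $Q$ down to at most $1$ is $\log^*Q$.

An M-SVM computes functions $h=[h_k]$ with $h_k(x)=\langle w_k,x\rangle+b_k$. For $f\in\mathbb R^Q$, let
$$\Delta_c(f)=\tfrac12\Big(f_c-\max_{l\ne c}f_l\Big).$$

**Definition 1 (M-fat-shattering dimension [10])** *The points $x_1,\dots,x_m$ are M-$\epsilon$-shattered by $\Delta\mathcal H$ if there are categories $c_i$ and reals $\theta_i$ such that, for every $y\in\{-1,1\}^m$, some $h\in\mathcal H$ satisfies*
$$y_i\big(\Delta_{c_i}(h(x_i))-\theta_i\big)\ge\epsilon,\qquad(1\le i\le m).$$
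*The largest such $m$ is $d(\mathcal H,\epsilon)$. We write $d^0(\mathcal H,\epsilon)$ when all the $c_i$ are required to be equal, and all the $\theta_i$ and $b_k$ to vanish.*

We prove upper bounds for $d$ and lower bounds for $d^0$. Both therefore apply to the uniform dimension of [10], and to the classes squashed at any level $\gamma\ge\epsilon$.

**Definition 2 (Code of a machine)** *A code is a family $a=(a_1,\dots,a_Q)$ of affinely independent vectors of some $\mathbb R^D$. The machine $\mathcal H_a$ consists of the functions*
$$h_k(x)=\langle a_k,Wx\rangle+b_k,$$
*where $b\in\mathbb R^Q$ is free and $W:E\to\mathbb R^D$ has Hilbert–Schmidt norm $\|W\|\le1$.*

Codes describe the constraints $\sum_{k,l}M_{kl}\langle w_k,w_l\rangle\le1$, where $M$ is positive semidefinite and its kernel is the line of constant vectors. Take for $a$ a family whose Gram matrix is the pseudo-inverse of $M$. The two classes then agree up to a common translation of the $w_k$, which does not affect $\Delta_c$. A positive definite penalty reduces to this case by minimizing over that translation.

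**Definition 3 (Width and capacity coefficients)** *With $g$ a standard Gaussian vector, let*
$$\omega(a)=\mathbb E\max_k\langle a_k,g\rangle,\qquad \delta(a)=\max_{k,l}\|a_k-a_l\|,$$
$$\underline C(a)=\liminf_{\epsilon\to0}16\epsilon^2d^0(\mathcal H_a,\epsilon),\qquad \overline C(a)=\limsup_{\epsilon\to0}16\epsilon^2d(\mathcal H_a,\epsilon).$$

Restricting the maximum to two categories gives $\delta\le\sqrt{2\pi}\,\omega$.

Without biases, the class of the functions $\frac12(h_k-h_l)$ has fat-shattering dimension $d_{kl}=\lfloor\|a_k-a_l\|^2/(4\epsilon^2)\rfloor$. The upper bound is in [2], and orthonormal points attain it. Theorems 5 and 6 of [10] bound $d^0$ by
$$2\log_2\Big(e\binom Q2\Big)\sum_{k<l}d_{kl}.\tag1$$
Like any bound that only uses upper bounds on the $d_{kl}$, this one is monotone for the following order.

**Definition 4 (Best pairwise bound)** *Write $a'\preceq a$ if $\|a'_k-a'_l\|\le\|a_k-a_l\|$ for all $k,l$. The smallest monotone upper bound on $\overline C$ is*
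$$C^*(a)=\sup_{a'\preceq a}\overline C(a').$$

The width is monotone too, by the Sudakov–Fernique inequality.

## 3 Improved Upper Bound

### 3.1 A bound in terms of the Gaussian width

The idea is that a noisy copy of $W$ still reveals most labels of a shattered set. Let $H$ be the binary entropy in nats. We use the capacity of the Gaussian channel [4]: if $X\in\mathbb R^n$, $\|X\|\le\Lambda$ and $G$ is an independent standard Gaussian vector, then
$$I(X;X+\sigma G)\le\frac n2\ln\Big(1+\frac{\Lambda^2}{n\sigma^2}\Big)\le\min\Big\{\frac{\Lambda^2}{2\sigma^2},\frac{\sqrt n\,\Lambda}{2\sigma}\Big\}.\tag2$$

Given a shattered set of size $m$, draw $y$ uniformly from $\{-1,1\}^m$ and let $(W_y,b_y)$ realize it. All operators are restricted to the span of the $x_i$.

**Lemma 1** *Let $Y$ be a random variable, let $\hat f_1,\dots,\hat f_m\in\mathbb R^Q$ be functions of $Y$, and let $\tau_1,\dots,\tau_m$ be reals. Put $\hat y_i=1$ if $\Delta_{c_i}(\hat f_i+b_y)>\tau_i$, and $\hat y_i=-1$ otherwise. If $\frac1m\sum_iP(\hat y_i\ne y_i)\le p\le\frac12$, then*
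$$m(\ln2-H(p))\le I(y;Y)+Q\ln(mQ+1).$$

**Proof** Fano's inequality and the concavity of $H$ give $I(y;\hat y)\ge m(\ln2-H(p))$. Given $Y$, the vector $\hat y$ is determined by which of at most $mQ$ affine functions of $b_y\in\mathbb R^Q$ are positive. It therefore takes at most $\sum_{j\le Q}\binom{mQ}j\le(mQ+1)^Q$ values. Hence $I(y;\hat y)\le I(y;Y)+Q\ln(mQ+1)$. ∎

**Theorem 1** *For every code, every $\epsilon>0$ and every $u\ge2$, the dimension $m=d(\mathcal H_a,\epsilon)$ satisfies*
$$m\big(\ln2-H(e^{-u^2/2})\big)\le\frac{(\omega+2u\delta)^2}{32\epsilon^2}+Q\ln(mQ+1).\tag3$$
*Consequently, $\overline C(a)\le C^*(a)\le K\omega(a)^2$.*

**Proof** Let $\sigma=4\epsilon/(\omega+2u\delta)$ and $Y=W_y+\sigma G$, where $G$ is a standard Gaussian matrix. Put $\hat f_{i,l}=\langle a_l,Yx_i\rangle$ and
$$\tau_i=\theta_i-\epsilon+\tfrac\sigma2u\delta=\theta_i+\epsilon-\tfrac\sigma2(\omega+u\delta).$$
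Fix $y$ and $i$, and write $c=c_i$ and $\xi_l=\langle a_l,Gx_i\rangle$.

If $y_i=1$, an error requires $\max_l(\xi_l-\xi_c)\ge\omega+u\delta$. This maximum has mean at most $\omega$ and is a $\delta$-Lipschitz function of $G$. By Gaussian concentration [3], the error probability is at most $e^{-u^2/2}$.

If $y_i=-1$, let $l\ne c$ maximize the noiseless score. An error requires $\xi_c-\xi_l>u\delta$, which also has probability at most $e^{-u^2/2}$.

Lemma 1 and (2) now give (3). The last assertion follows from the choice $u=2$, the inequality $\delta\le\sqrt{2\pi}\,\omega$ and the monotonicity of $\omega$. ∎

### 3.2 Application to the standard M-SVMs

The two control terms singled out in Section 5.7 of [10] turn out to give the same dimension to first order.

**Theorem 2** *Let $\mathcal H$ be defined by either of the constraints*
$$\max_{k<l}\|w_k-w_l\|\le1\qquad\text{or}\qquad\sum_{k<l}\|w_k-w_l\|^2\le\binom Q2.$$
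*If $Q\to\infty$ and $\epsilon^2\ln Q\to0$, then $d^0(\mathcal H,\epsilon)$ and $d(\mathcal H,\epsilon)$ are both equal to*
$$(1+o(1))\,\frac{Q\log_2Q}{32\,\epsilon^2}.$$

**Proof** The first class is contained in the second, so we bound the first from below and the second from above. Fix $\eta\in(0,1)$ and set
$$t=\lfloor\log_2(\eta Q)\rfloor,\qquad n=\Big\lfloor\frac{(1-\eta)^2}{32\epsilon^2}\Big\rfloor,\qquad B=n(Q-1-2^t).$$
With $e_1,\dots,e_B,e'_1,\dots,e'_t$ orthonormal, consider the $B$ blocks of $t$ points
$$x_{\beta,i}=\sqrt{1-\eta}\;e_\beta+\sqrt\eta\;e'_i.\tag4$$
A labelling gives each block a pattern in $\{-1,1\}^t$. Split the blocks into groups of at most $n$ blocks with a common pattern. This needs at most $B/n+2^t=Q-1$ groups. Add empty groups with arbitrary patterns to reach exactly $Q-1$. Set $w_Q=0$. If group $l$ has pattern $z$, set
$$w_l=\frac{4\epsilon}{\sqrt{1-\eta}}\sum_{\beta\in\text{group }l}e_\beta-\frac{\epsilon}{\sqrt\eta}\sum_{i=1}^t(4+2z_i)e'_i.$$
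Then $\langle w_l,x_{\beta,i}\rangle$ equals $-2\epsilon z_i$ if $\beta$ is in group $l$, and is at most $-2\epsilon$ otherwise. Hence $\Delta_Q(h(x_{\beta,i}))$ is $\epsilon$ times the label of $x_{\beta,i}$. Moreover,
$$\|w_k-w_l\|^2\le\frac{32\epsilon^2n}{1-\eta}+\frac{36\epsilon^2t}\eta\le1-\eta+o(1).$$
Thus $d^0\ge Bt$ eventually, and letting $\eta\to0$ gives the lower bound.

Since $\sum_{k<l}\|w_k-w_l\|^2=Q\sum_k\|w_k-\bar w\|^2$, with $\bar w$ the mean of the $w_k$, the second class corresponds to $Q$ orthogonal code vectors of squared norm $(Q-1)/2$. So $\omega\le\sqrt{Q\ln Q}$ and $\delta\le\sqrt Q$. Apply (3) with $u=(\ln Q)^{1/4}$. The lower bound shows that $m/(Q\ln Q)\to\infty$, so the term $Q\ln(mQ+1)$ is $o(m)$. ∎

For the first constraint, (1) thus exceeds the true value by a factor $(16+o(1))Q$.

## 4 Lower Bounds for Arbitrary Quadratic Penalties

### 4.1 Definitions

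**Definition 5 (Readable family)** *Vectors $v_z\in\mathbb R^D$, $z\in\{-1,1\}^t$, are readable by $a$ with gap $\mu>0$ if there is a category $c$ with the following property. Whenever $z_i=-1$, some category $l$ satisfies*
$$\langle a_l-a_c,\,v_z-v_{z'}\rangle\ge\mu\quad\text{for all }z'\text{ with }z'_i=1.$$

**Definition 6 (Separated tree)** *A separated tree for $a$ is a rooted tree whose leaves are distinct categories. Each internal node $A$ has $\deg A\ge2$ children and a radius $r_A>0$, and:*

1. *$\|a_k-a_l\|\ge r_A$ if $A$ is the last common ancestor of the leaves $k$ and $l$;*
2. *$r_{A'}\le r_A/4$ if $A'$ is an internal child of $A$.*

*Put $\ell_A=\log_2\deg A$. The value of the tree is the minimum over its branches of $\sum_Ar_A\sqrt{\ell_A}$.*

The next result combines the generic chaining bound with the description of the chaining functional by trees.

**Proposition 1 (Talagrand, Chapter 2 and Section 6.1 in [18])** *Every code has a separated tree of value at least $\omega/K$.*

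### 4.2 Lemmas

**Lemma 2** *If $(v_z)_{z\in\{-1,1\}^t}$ is readable by $a$ with gap $\mu$, and $\|v_z\|^2\le\nu$ for all $z$, then $\underline C(a)\ge t\mu^2/\nu$. In particular, $\underline C(a)\ge4\delta^2$.*

**Proof** By affine independence, there are vectors $u_1,\dots,u_t$ such that
$$\langle a_l-a_c,u_i\rangle=-\frac\mu2-\max_{z':\,z'_i=1}\langle a_l-a_c,v_{z'}\rangle,\qquad(l\ne c).$$
Use the points (4). If block $\beta$ has pattern $z$, set
$$We_\beta=\frac{4\epsilon}{\mu\sqrt{1-\eta}}\,v_z,\qquad We'_i=\frac{4\epsilon}{\mu\sqrt\eta}\,u_i.$$
Let $W$ vanish on the orthogonal complement of these vectors, and take $b=0$. Then
$$(h_l-h_c)(x_{\beta,i})=\frac{4\epsilon}\mu\langle a_l-a_c,v_z+u_i\rangle.$$
If $z_i=1$, this is at most $-2\epsilon$ for all $l\ne c$. If $z_i=-1$, it is at least $2\epsilon$ for some $l$. The labelling is therefore realized. Finally,
$$\|W\|^2\le\frac{16\epsilon^2}{\mu^2}\Big(\frac{B\nu}{1-\eta}+\frac1\eta\sum_i\|u_i\|^2\Big),$$
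so we may take $B=(1-\eta)\mu^2/(16\epsilon^2\nu)-O(1)$. Let $\epsilon\to0$, then $\eta\to0$.

For the last assertion, take $\|a_l-a_c\|=\delta$, $t=1$ and $v_z=-z(a_l-a_c)/\delta$. ∎

The next lemma restricts the degrees to one band of exponential extent. It is the only step that loses a factor depending on $Q$.

**Lemma 3** *For every code, either $\delta\ge\omega/(K\log^*Q)$, or there are an integer $s\ge32$ and a separated tree of value at least $\omega/(K\log^*Q)$ whose internal nodes all satisfy $24s^2\le\ell_A\le2^s$.*

**Proof** Start from the tree of Proposition 1. Let $s_1=32$ and $s_{k+1}=2^{s_k/4}$. Node $A$ is in band $0$ if $\ell_A<32s_1^2$, and in band $k\ge1$ if $32s_k^2\le\ell_A<32s_{k+1}^2$. Since $s_{k+2}\ge2^{s_k}$, at most $K\log^*Q$ bands occur.

For each band $k$ that occurs, define $V_k$ from the leaves upwards, with $V_k=0$ at the leaves.

- If $A$ is not in band $k$, then $V_k(A)$ is the largest value of $V_k$ among its children.
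- If $A$ is in band $k$, then $V_k(A)=r_A\sqrt{\ell_A}+V_k(A^*)$, where $A^*$ is the child with the $\lceil\deg A/2\rceil$-th largest value of $V_k$.

Every internal node satisfies
$$\sum_kV_k(A)\ge r_A\sqrt{\ell_A}+\sum_kV_k(A^*).$$
Following the children $A^*$ from the root gives $\sum_kV_k(\mathrm{root})\ge\omega/K$. Hence $V_k(\mathrm{root})\ge\omega/(K\log^*Q)$ for some $k$.

If $k=0$, the geometric decay of the radii gives $V_0(\mathrm{root})\le Kr_{\mathrm{root}}\le K\delta$, which is the first alternative.

Otherwise, keep the $\lceil\deg A/2\rceil$ children with largest $V_k$ at each node of band $k$. At every other node keep the best child only, and contract that node. Each remaining $\ell_A$ decreases by at most $1$, so the new tree has value at least $V_k(\mathrm{root})/2$. Since $32s_{k+1}^2\le2^{s_k}$, it satisfies the second alternative with $s=s_k$. ∎

We now come to the main construction. Applying Lemma 2 to a single node would use only one term of the sum $\sum_A r_A\sqrt{\ell_A}$. To make the terms add up, we spread an error-correcting codeword along each branch. Nodes of large degree have room for many symbols, so they carry pieces of many codewords at once.

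**Lemma 4** *Suppose that $a$ has a separated tree of value $V>0$ with $24s^2\le\ell_A\le2^s$ at all internal nodes, where $s\ge32$. Then there is a code $\tilde a$ such that $\underline C(\tilde a)\ge V^2/K$ and*
$$\tfrac12\|a_k-a_l\|^2\le\|\tilde a_k-\tilde a_l\|^2\le\|a_k-a_l\|^2\quad\text{for all }k,l.\tag5$$

**Proof**

*Statements and packets.* Let $\mathbb F$ be the field with $2^s$ elements, and let $t=s^22^s$. View $z\in\{-1,1\}^t$ as a list of $2^s$ words in $\mathbb F^s$. Encode each word by the Reed–Solomon code of length $2s$ [17], that is, by evaluating a polynomial of degree less than $s$ at $2s$ fixed points. Distinct codewords differ in more than $s$ positions.

A *statement* is a triple $(j,p,\alpha)$ with $1\le j\le2^s$, $1\le p\le2s$ and $\alpha\in\mathbb F$. It is *true for $z$* if codeword $j$ has symbol $\alpha$ in position $p$. There are at most $2^{3s}$ statements. A *packet* $P$ of size $|P|=n$ is a sequence of $n$ statements.

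Let $n_A$ be the largest power of two not exceeding $\ell_A/(3s)$. Then
$$4s\le\frac{\ell_A}{6s}\le n_A\le2^s,$$
and there are at most $\deg A$ packets of size $n_A$. Discard children so that the children of each node $A$ can be labelled bijectively by these packets. Write $P(A,l)$ for the label of the child of $A$ that leads to the leaf $l$.

*Allocation of the positions.* Put $q_A=r_A\sqrt{n_A}$, and let $U$ be the minimum of $\sum_Aq_A$ over the branches. Then $U\ge V/\sqrt{6s}$ and $U\ge r_{\mathrm{root}}$. On any branch, the nodes of depth at least $s$ contribute at most $\frac43\,4^{-s}2^{s/2}U\le U/4$. Replace each node of depth $s$ by one of its leaves. Every branch now has at most $s$ internal nodes and satisfies
$$\sum_A\lfloor4sq_A/U\rfloor\ge3s-s=2s.$$
Working down from the root, we can therefore give each internal node a set $I_A$ of positions with
$$|I_A|\le4sq_A/U,\tag6$$
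so that along every branch the sets $I_A$ partition $\{1,\dots,2s\}$.

*The new code.* Take orthonormal vectors $e_P$, one for each packet of size at most $2^s$. They are shared by all the nodes. For a leaf $l$, let
$$a'_l=\frac38\sum_{A\text{ ancestor of }l}r_A\,e_{P(A,l)}.$$
If $A$ is the last common ancestor of $k$ and $l$, then
$$\|a'_k-a'_l\|\le2\cdot\tfrac38\cdot\tfrac43\,r_A\le\|a_k-a_l\|.$$
By Kirszbraun's theorem [13], a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension. We use it to define $a'_k$ for all categories, and put $\tilde a_k=(a_k,a'_k)/\sqrt2$. These vectors are affinely independent and satisfy (5).

*The readable family.* Fix $z$. All $2^s$ words start at the root and descend in at most $s$ rounds. In each round, a word $j$ that sits at an internal node $A$ submits its true statements for the positions in $I_A$. There are at most $2s\le n_A/2$ of them.

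For each size $n$, take the submissions made in this round at all nodes with $n_A=n$. Put them one after another, without splitting any, into packets of size $n$. Open a new packet only when the next submission does not fit, so that every packet but the last is more than half full. Fill the remaining places with any true statement. Each word then moves to the child labelled by the packet that received its submission.

Let $\mathcal P_z$ be the set of packets formed. They contain only statements that are true for $z$. Define
$$v_z=\sum_{P\in\mathcal P_z}\sqrt{|P|}\;e_P.$$
Exactly $2s\cdot2^s$ statements are submitted in all. In each round, the last packets of the various sizes have total size at most $2\cdot2^s$. Therefore
$$\|v_z\|^2\le4s\,2^s+2s\,2^s=6s\,2^s.$$

*The gap.* For every leaf $l$,
$$\langle a'_l,v_z\rangle=\frac38\sum_{A\text{ ancestor of }l}q_A\,\mathbf 1\{P(A,l)\in\mathcal P_z\}.\tag7$$
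Let $c$ be a leaf reached by choosing at each node a packet with two contradictory statements. Then $\langle a'_c,v_z\rangle=0$ for all $z$.

Let bit $i$ belong to word $j$, and let $l$ be the leaf that this word reaches under $z$. All the indicators in (7) then equal $1$. If $z'_i\ne z_i$, the two versions of codeword $j$ differ in more than $s$ positions. For each ancestor $A$ of $l$ such that $I_A$ contains one of these positions, $P(A,l)$ contains a statement that is false for $z'$, so $P(A,l)\notin\mathcal P_{z'}$. By (6), the $q_A$ of these nodes sum to at least $U/4$. Hence
$$\langle a'_l-a'_c,\,v_z-v_{z'}\rangle\ge\frac{3U}{32}.$$
The vectors $(0,v_z)$ are thus readable by $\tilde a$ with gap $3U/(32\sqrt2)$. Lemma 2 gives
$$\underline C(\tilde a)\ge\frac{s^22^s}{6s\,2^s}\cdot\frac{9U^2}{2048}\ge\frac{V^2}{8192}.\qquad∎$$

### 4.3 Application to the M-fat-shattering dimension

We begin with a bound that holds for each machine.

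**Theorem 3** *For every code,*
$$\frac{\omega(a)^2}{K(\ln\ln Q)^2}\le\underline C(a)\le\overline C(a)\le K\omega(a)^2.$$

**Proof** Only the first inequality remains to be proved. Let $\mathcal M(r)$ be the largest number of code vectors with mutual distances at least $r$, and let $S=\max_rr^2\ln\mathcal M(r)$. Then $S\ge\delta^2\ln2$, and Dudley's entropy bound [3] gives
$$\omega\le K\int_0^\delta\min\big\{\sqrt{\ln Q},\sqrt S/r\big\}\,dr\le K\sqrt S\,\ln\ln Q.$$
It suffices to show that $\underline C(a)\ge S/K$.

Let $r$ attain the maximum, and put $N=\mathcal M(r)$. If $N\le2^8$, use $\underline C(a)\ge4\delta^2$. Otherwise, note that $\mathcal M(2r)\le N^{1/4}$ by maximality. Some open ball of radius $2r$ around a code vector $a_c$ therefore contains at least $N^{3/4}$ code vectors that are $r$-separated. Translate the code so that $a_c=0$. At least one eighth of these vectors have squared norms within $r^2/2$ of one another, and any two of those satisfy
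$$\langle a_l,a_l-a_k\rangle=\tfrac12\big(\|a_l-a_k\|^2+\|a_l\|^2-\|a_k\|^2\big)\ge r^2/4.$$
Any $2^t$ of them, with $t=\lfloor\frac34\log_2N-3\rfloor$, form a readable family with gap $r^2/4$. Lemma 2 gives $\underline C(a)\ge tr^2/64\ge S/K$. ∎

Our main theorem limits every possible improvement of (1) based on the bi-class dimensions.

**Theorem 4** *For every code $a$, there is a code $\tilde a$ satisfying (5) such that*
$$\underline C(\tilde a)\ge\frac{\omega(a)^2}{K(\log^*Q)^2}.$$
*Consequently,*
$$\frac{\omega(a)^2}{K(\log^*Q)^2}\le C^*(a)\le K\omega(a)^2.$$

**Proof** Apply Lemma 3. In the first case, take $\tilde a=a$ and use $\underline C(a)\ge4\delta^2$. In the second case, use Lemma 4. The upper bound is Theorem 1. ∎

## 5 Necessity of the Iterated Logarithm

### 5.1 A code whose width overestimates the capacity

The loss in Lemma 3 might seem to be an artefact of the proof. It reflects a real obstruction: nodes whose degrees are an exponential apart need different parts of the spectrum of the data, so they compete for the norm of the feature vectors.

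**Theorem 5** *For infinitely many $Q$, there is a code $a$ with*
$$C^*(a)\le\frac{K\,\omega(a)^2}{\log^*Q}.$$

**Proof**

*The code.* Let $N_1=10^4$, $N_{j+1}=\lceil\exp(N_j^6)\rceil$ and $r_j=(\ln N_j)^{-1/2}$. For $J\ge1$, the categories are the sequences $l=(l_1,\dots,l_J)$ with $1\le l_j\le N_j$. Thus $\log^*Q\le KJ$. With orthonormal vectors indexed by the prefixes, let
$$a_l=\sum_{j=1}^Jr_j\,e_{(l_1,\dots,l_j)}.\tag8$$
Choosing $l_1,l_2,\dots$ greedily shows that $\omega(a)\ge J/K$. It remains to prove that $\overline C(a')\le KJ$ for every $a'\preceq a$.

Let $\pi_j(l)=(l_1,\dots,l_j,1,\dots,1)$. Translate $a'$ so that $a'_{(1,\dots,1)}=0$, and write
$$a'_l=\sum_{j=1}^Ju_j(l),\qquad u_j(l)=a'_{\pi_j(l)}-a'_{\pi_{j-1}(l)}.$$
The function $u_j$ takes at most $N_1\cdots N_j\le N_j^2$ values, each of norm at most $2r_j$. Hence, for a standard Gaussian vector $g$,
$$\mathbb E\max_l|\langle u_j(l),g\rangle|\le2r_j\sqrt{2\ln(2N_j^2)}\le5.\tag9$$

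Rescale so that the shattering scale is $1$ and $\|W\|\le\Lambda=1/\epsilon$. Let $m$ points be shattered. We may assume that $m\ge\Lambda^2$.

*Spectral decomposition.* The operator $\Sigma=\sum_ix_i\otimes x_i$ is positive definite on the span of the points and has trace at most $m$. Let $\lambda_0=0$ and $\lambda_j=N_j^4$. Let $\Pi_j^-$, $\Pi_j$ and $\Pi_j^+$ be its spectral projections for the intervals $(0,\lambda_{j-1}]$, $(\lambda_{j-1},\lambda_j]$ and $(\lambda_j,\infty)$. At level $j$, we discard the first part, observe the second through a channel shared by all levels, and observe the third separately.

The shared observation is $Y_0=W_y+\sigma_0G_0$, with $\sigma_0=1/(50\sqrt J)$. For $j\ge1$, consider the space of operators from the range of $\Pi_j^+$ to the span of the $u_j(l)$. Its dimension is at most $N_j^2m/\lambda_j=m/N_j^2$. Let $Y_j$ be the projection of $W_y$ on this space, plus isotropic Gaussian noise of standard deviation $\sigma_j=2^{-j}/50$. All the noises are independent. By (2) and $\Lambda\le\sqrt m$,
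$$I(y;Y_0,\dots,Y_J)\le1250J\Lambda^2+\sum_{j\ge1}\frac{25\cdot2^jm}{N_j}\le1250J\Lambda^2+\frac m{100}.$$

*Decoding.* Put
$$\hat f_{i,l}=\sum_j\big\langle u_j(l),\,Y_0\Pi_jx_i+Y_j\Pi_j^+x_i\big\rangle,\qquad\zeta_i=\max_l\big|\hat f_{i,l}-\langle a'_l,W_yx_i\rangle\big|.$$
The error has three sources.

- Since $\sum_j\|\Pi_jx_i\|\le\sqrt J$, (9) shows that the noise in $Y_0$ contributes at most $5\sigma_0\sqrt J=1/10$ to $\mathbb E\zeta_i$.
- The other noises contribute at most $5\sum_{j\ge1}\sigma_j\le1/10$.
- The discarded parts satisfy $\sum_i\|W_y\Pi_j^-x_i\|^2\le\lambda_{j-1}\Lambda^2\le\lambda_{j-1}m$. On average over $i$, they contribute at most $\sum_{j\ge2}2r_j\sqrt{\lambda_{j-1}}\le\sum_{j\ge1}2/N_j\le1/20$.

Thus $\frac1m\sum_i\mathbb E\zeta_i\le1/4$. With $\tau_i=\theta_i$, label $i$ is decoded correctly whenever $\zeta_i<1$. By Markov's inequality, Lemma 1 applies with $p=1/4$. Since $\ln2-H(1/4)>0.13$, we obtain
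$$0.12\,m\le1250J\epsilon^{-2}+Q\ln(mQ+1).$$
Letting $\epsilon\to0$ gives $\overline C(a')\le KJ$. ∎

### 5.2 Discussion

The packing quantity $S$ used in Theorem 3 does not give the order of the capacity either. Take (8) with $N_j=2^{4^j}$ and $r_j=2^{-j}$. Then $S\le K$, while $\omega\ge(\ln\ln Q)/K$. The companion given by Theorem 4 still has $S\le K$, but its coefficient is at least of order $(\ln\ln Q/\log^*Q)^2$.

The results take a concrete form when only some pairs of categories are penalized. Let $\mathcal E$ be the edge set of a connected graph on the categories, and impose
$$\sum_{\{k,l\}\in\mathcal E}\|w_k-w_l\|^2\le|\mathcal E|.$$
The process $\langle a_k,g\rangle$ then has the increments of $\sqrt{|\mathcal E|}$ times the Gaussian free field of the graph. Ding, Lee and Peres [8] proved that $|\mathcal E|$ times the squared expected maximum of this field is within universal constant factors of the cover time of the simple random walk. By Theorem 3, the capacity coefficients are therefore given by the cover time, up to a factor $K(\ln\ln Q)^2$.

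## 6 Alternative Approaches

Guermeur went on to develop the $\gamma$-$\Psi$-dimensions, notably the margin Natarajan dimension, for which each point has one fixed rival category [11, 12]. The lower bounds above rely on the rival being free to change with the labelling.

Lei, Dogan, Zhou and Kloft [15] obtained a logarithmic dependence on $Q$ through covering numbers. The closest result to Theorem 2 is the upper bound $O(k\ln k/\epsilon^2)$ of Attias and Kontorovich [1] for Lipschitz aggregations of $k$ bounded affine functions. Their lower bound, like that of Csikós, Mustafa and Kupavskii [5], concerns unconstrained functions in finite dimension. Daniely and Shalev-Shwartz [7] showed that a factor $\ln Q$ is necessary for some class-dependent feature maps.

Several ingredients are borrowed. Letting a wrong category name a subset of points is the idea behind the Cantor classes of [6, 7]. Gaussian perturbation of the weights is standard in PAC-Bayesian margin bounds [14, 16]. The matching constants in Theorem 2 reflect the classical fact that orthogonal signals attain the minimal energy per bit on the Gaussian channel. Sharing coordinates between nodes in Lemma 4 was suggested by Gao's examples for the entropy of convex hulls [9].

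## 7 Conclusions and Future Work

For the standard M-SVMs, the M-fat-shattering dimension is now known to first order when $Q\to\infty$ and $\epsilon^2\ln Q\to0$. For quadratic penalties and small scales, the best bound in terms of the bi-class dimensions is a squared Gaussian width, up to an iterated logarithmic factor that cannot be removed.

Two gaps remain. The largest ratio $\omega^2/C^*$ for at most $Q$ categories has only been located between the orders $\log^*Q$ and $(\log^*Q)^2$. For an individual machine, Theorem 3 leaves a factor $(\ln\ln Q)^2$.

## References

[1] I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.

[2] P.L. Bartlett and J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*. MIT Press, 1999.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

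[4] T.M. Cover and J.A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[5] M. Csikós, N.H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20, 2019.

[6] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. In *COLT*, 2011.

[7] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[8] J. Ding, J.R. Lee, and Y. Peres. Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175:1409–1471, 2012.

[9] F. Gao. Metric entropy of convex hulls. *Israel Journal of Mathematics*, 123:359–364, 2001.

[10] Y. Guermeur. A simple unifying theory of multi-class support vector machines. Research Report 4669, INRIA, 2002.

[11] Y. Guermeur. VC theory of large margin multi-category classifiers. *Journal of Machine Learning Research*, 8:2551–2594, 2007.

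[12] Y. Guermeur. Combinatorial and structural results for $\gamma$-$\Psi$-dimensions. arXiv:1809.07310.

[13] M.D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77–108, 1934.

[14] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *NIPS*, 2002.

[15] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65, 2019.

[16] D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*. MIT Press, 2007.

[17] I.S. Reed and G. Solomon. Polynomial codes over certain finite fields. *Journal of the SIAM*, 8:300–304, 1960.

[18] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
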